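# The error bound is the weakest stable strict constraint qualification for robust stopping criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint qualification is strict for a stopping criterion if it forces feasible limits of points that pass the criterion to be KKT points. Weakest strict constraint qualifications are known for several individual criteria. We determine how far this theory can go when the criterion itself is free. We allow every criterion that accepts all local minimizers and is robust to small errors in the data, as finite-precision tests are. A constraint qualification is called stable if it survives $C^1$-small changes of the constraints that preserve the feasible set and the values and gradients on it. For $C^1$ problems, we prove that the local error bound is the weakest stable constraint qualification that is strict for some such criterion. The quadratic penalty test attains it. Where the error bound fails, each criterion accepts every polynomial objective for a Baire-generic description of the same feasible set. For stability of order $r$, the answer is a Hölder error bound with exponent $1/r$ together with a normal cone identity. Without stability there is no weakest strict constraint qualification over these criteria.

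**Keywords:** Nonlinear programming, Stopping criteria, Sequential optimality conditions, Strict constraint qualifications, Error bounds.

## 1 Introduction

This paper concerns the nonlinear programming problem

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\ g(x)\le 0, \tag{1.1}$$

with continuously differentiable data $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^p$. We write $\Omega$ for the feasible set and put

$$d(x)=\operatorname{dist}(x,\Omega),\qquad V(x)=\|(h(x),g(x)^+)\|.$$

A numerical method for (1.1) halts when its iterate passes a test with a small tolerance. Letting the tolerance tend to zero turns the test into a *sequential optimality condition*, the best known being the Approximate Karush-Kuhn-Tucker (AKKT) condition [2]. A point that satisfies such a condition need not be a KKT point. A property of the constraints that closes this gap for all objective functions is a *Strict Constraint Qualification* (SCQ) for the condition.

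Andreani, Martínez, Ramos, and Silva [5] identified the weakest SCQ for AKKT. It is the Cone-Continuity Property (CCP), the outer semicontinuity at the given point of the cone generated by the gradients of the constraints active there. More demanding tests admit weaker SCQs, and this has driven much later work. The weakest SCQs for the conditions AGP [16] and CAKKT [7] were found in [6], the one for Positive AKKT in [1], and the one for the safeguarded augmented Lagrangian method in [3]. Mehlitz [17] extended the approach to nonsmooth problems.

More recently, attention has turned to the local *error bound* (EB), which holds at $x^*\in\Omega$ if, for some $\kappa>0$,

$$d(x)\le\kappa V(x)\quad\text{for all } x \text{ near } x^*. \tag{1.2}$$

For constraints with locally Lipschitz derivatives, Andreani, Haeser, Prado, and Secchin [4] proved that EB is the weakest constraint qualification that keeps the multipliers of the safeguarded augmented Lagrangian method bounded. See also [12].

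In each of these theorems, the word "weakest" refers to one test or one method. The question behind them remains: *what is the weakest constraint qualification under which some test, known or not, can guarantee the KKT conditions?*

To answer it we must say which tests and which constraint qualifications compete. Of a test we ask two things: it must accept every local minimizer, and acceptance must persist under sufficiently small errors in the data. We call such a test a *robust criterion*. It need not use multipliers, it may examine any number of points, and its cost is unrestricted.

Of a constraint qualification we ask *stability*. It must survive $C^1$-small changes of the constraints that preserve $\Omega$ and all values and gradients on $\Omega$. Such changes alter neither the minimizers, nor the KKT points, nor the multipliers. The linear independence (LICQ), Mangasarian-Fromovitz (MFCQ), Abadie, and Guignard conditions are all stable.

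Our results are the following.

1. EB is the weakest stable constraint qualification that is strict for some robust criterion. The classical quadratic penalty test attains it (Theorem 3.6).
2. Where EB fails, the breakdown is complete. Given any robust criterion, a Baire-generic description of the same feasible set makes it accept all such points, for all polynomial objectives at once (Theorem 3.2).
3. If stability is required only for changes that are small in $C^r$ and vanish to order $r$ on $\Omega$, the answer is again explicit. It is the bound $d^r\le\kappa V$ together with the equality of the limiting normal cone and the KKT cone (Theorem 3.6). The test that attains it for $r\ge2$ is finite, but its cost is exponential in $n$.
4. The reciprocal of the best constant in (1.2) is the exact threshold for the size of the changes that a robust criterion can tolerate, unless $x^*$ is a KKT point for every objective (Theorem 4.1).

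One might object that stability excludes CCP, which can hold where EB fails. However, some requirement of this kind is unavoidable. Without it, every robust criterion can be strictly improved and no weakest SCQ exists (Theorem 5.2). Moreover, the requirement can be moved from the constraint qualification to the guarantee: EB is necessary and sufficient for the KKT guarantee to survive vanishing changes of the above kind (Corollary 4.2).

The main novelty is the necessity of the error bounds for all robust criteria, with the matching classification. Several ingredients have antecedents. The sufficiency of EB for penalty-type methods is due to [4], and Lemma 3.4 is a perturbed $C^1$ version of it. The normal cone identity is a known consequence of EB [11] and appears as an intermediate step in [5]. Perturbing a map on small balls, along a sequence where a Łojasiewicz-type inequality fails, is a device from the theory of sufficiency of jets [9, 15]. Theorem 4.1 follows the pattern of the radius theorems in [10, 14], which concern the loss of a regularity property rather than the behavior of tests. Our grid test is a finite form of Kruger's weak stationarity [13].

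Section 2 defines robust criteria and stability. Section 3 contains the main theorems, and Section 4 their quantitative form. Section 5 compares the resulting conditions with CCP and with those of Abadie and Guignard. Section 6 closes the paper.

## 2 Basic Definitions and Preliminaries

Norms are Euclidean, $\mathbb B(x,s)$ is a closed ball, and $C^\circ$ is the polar of a cone $C$. The regular and limiting normal cones are $\widehat N_\Omega$ and $N_\Omega$, as in [18]. We fix a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ near the origin and has support in the open unit ball.

We call $c=(h,g)$ a *system* and write the constraints as $c(x)\in C$, where $C=\{0\}^m\times\mathbb R^p_-$. The proofs in Sections 2–4 use only that $C$ is a closed convex cone, so they also cover second-order cone and semidefinite constraints. Let $R(x)=(h(x),g(x)^+)$ be the projection of $c(x)$ onto $C^\circ$. Moreau's decomposition gives

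$$c(x)-R(x)\in C,\qquad \langle R(x),c(x)-R(x)\rangle=0,\qquad V(x)=\|R(x)\|=\operatorname{dist}(c(x),C). \tag{2.1}$$

We write $R_c$ and $V_c$ when several systems are involved. The columns of $\nabla c(x)$ are the constraint gradients. For $x^*\in\Omega$, set

$$K(x^*)=\{\nabla c(x^*)\lambda:\ \lambda\in C^\circ,\ \langle\lambda,c(x^*)\rangle=0\}.$$

Then $x^*$ is a KKT point if and only if $-\nabla f(x^*)\in K(x^*)$. The inclusions $K(x^*)\subset\widehat N_\Omega(x^*)\subset N_\Omega(x^*)$ always hold. We say that the *normal cone identity* (NC) holds at $x^*$ if

$$N_\Omega(x^*)=K(x^*). \tag{2.2}$$

We shall use the following result [18, Theorem 6.11].

**Lemma 2.1.** *If $y\in\Omega$ and $v\in\widehat N_\Omega(y)$, there is a $C^1$ function $F$ on $\mathbb R^n$ with $\nabla F(y)=-v$ such that $y$ minimizes $F$ over $\Omega$.*

### 2.1 Robust criteria

A *problem* is a pair $(f,c)$ of $C^1$ maps. Objectives and problems carry the topology of uniform convergence of values and gradients on compact sets.

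**Definition 2.1.** A *criterion* $\mathcal A$ assigns to each problem and each tolerance $\varepsilon>0$ a set $\mathcal A_\varepsilon(f,c)\subset\mathbb R^n$, nondecreasing in $\varepsilon$. It *accepts* a feasible point $x^*$ if there are $\varepsilon_k\to0$ and $x^k\in\mathcal A_{\varepsilon_k}(f,c)$ with $x^k\to x^*$. It is a *robust criterion* if:

- **(A1)** it accepts every local minimizer of every problem;
- **(A2)** for every $\varepsilon>0$ and every open $W\subset\mathbb R^n$, the set of problems with $\mathcal A_\varepsilon(f,c)\cap W\ne\emptyset$ is open.

Condition (A2) is the inner semicontinuity of $\mathcal A_\varepsilon$ with respect to the data. A feasible point is accepted exactly when it lies in the closure of every $\mathcal A_\varepsilon(f,c)$. In particular, the accepted points form a closed set.

**Definition 2.2.** A pair $(c,x^*)$ with $x^*\in\Omega$ is *safe* for $\mathcal A$ if, for every $C^1$ objective, acceptance of $x^*$ implies that $x^*$ is a KKT point. A property of pairs $(c,x^*)$ is *strict* for $\mathcal A$ if it implies safety for $\mathcal A$.

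In this language, the main theorem of [5] says that safety for AKKT is equivalent to CCP.

**Example 2.1 (Finite-precision procedures).** Consider a procedure that requests finitely many values of the data and their gradients, at adaptively chosen points. Each answer may have any error strictly smaller than a positive bound chosen by the procedure. Let $\mathcal A_\varepsilon(f,c)$ consist of the points at which some run with tolerance at most $\varepsilon$ declares success. A run is consistent with a problem when finitely many strict inequalities hold, so it is also consistent with all nearby problems. Hence (A2) holds. The procedure may be a single test or a complete solver. In the same way, the AKKT and CAKKT tests, written with strict inequalities, satisfy (A2).

**Example 2.2 (The penalty criterion).** Define

$$\mathcal P_\varepsilon(f,c)=\{x:\ V(x)<\varepsilon\ \text{ and }\ \|\nabla f(x)+\rho\nabla c(x)R(x)\|<\varepsilon\ \text{ for some }\rho>0\}.$$

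This tests the approximate stationarity of $f+\frac\rho2V^2$, and (A2) is clear. Property (A1) follows from the usual argument [2]. If $x^*$ is a local minimizer, the minimizers of $f+\|\cdot-x^*\|^2+\frac\rho2V^2$ on a small ball around $x^*$ converge to $x^*$ as $\rho\to\infty$. They are eventually interior to the ball, hence stationary.

Acceptance by $\mathcal P$ implies AKKT, AGP, and Positive AKKT. Thus the SCQs of these conditions are strict for $\mathcal P$.

**Example 2.3 (Grid criteria).** Let $\psi:(0,\infty)\to(0,\infty)$ be any function. Put $x\in\mathcal G^\psi_\varepsilon(f,c)$ if there are $s\in(0,\varepsilon)$ and $\rho\ge1$ such that $V(x)<\psi(s)$ and

$$f(z)+\rho V(z)>f(x)-\varepsilon s\quad\text{for all } z\in\Big(x+\frac{s^2}{\rho}\mathbb Z^n\Big)\cap\mathbb B(x,s). \tag{2.3}$$

These are finitely many strict inequalities, so (A2) holds. To check (A1), let $x^*$ minimize $f$ on $\Omega\cap\mathbb B(x^*,s)$ with $s<\varepsilon$. The compact set $\{z\in\mathbb B(x^*,s):f(z)\le f(x^*)-\varepsilon s\}$ contains no feasible point, so $V$ is bounded away from zero on it. Thus (2.3) holds at $x=x^*$ for large $\rho$, and $x^*\in\mathcal G^\psi_\varepsilon(f,c)$.

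We write $\mathcal G$ for the criterion with $\psi(s)=e^{-1/s}$.

### 2.2 Stability

Fix a system $c$ with $\Omega\neq\emptyset$ and an order $r\in\{1,2,\dots,\infty\}$. Let $X_r$ be the space of $C^r$ maps $\varphi:\mathbb R^n\to\mathbb R^{m+p}$ whose derivatives of every finite order $0\le j\le r$ are bounded and vanish on $\Omega$. With the supremum norms of these derivatives, $X_r$ is a Banach space, or a Fréchet space if $r=\infty$. The *descriptions of $\Omega$ that agree with $c$ to order $r$* form the set

$$\mathcal D_r(c)=\{c+\varphi:\ \varphi\in X_r \text{ and the feasible set of } c+\varphi \text{ is } \Omega\},$$

with the topology induced by $X_r$. All its members have the same cones $K(x^*)$ and the same KKT points. If $\tilde c\in\mathcal D_r(c)$, then $\mathcal D_r(\tilde c)=\mathcal D_r(c)$.

**Definition 2.3.** A property is *$r$-stable* if, whenever it holds for $(c,x^*)$, it holds for $(\tilde c,x^*)$ for all $\tilde c$ in a neighborhood of $c$ in $\mathcal D_r(c)$. *Stable* means $1$-stable.

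**Definition 2.4.** For finite $r$, condition $\mathrm{EB}_r$ holds at $x^*\in\Omega$ if $d(x)^r\le\kappa V(x)$ for some $\kappa>0$ and all $x$ near $x^*$. Condition $\mathrm{EB}_\infty$ holds if $\mathrm{EB}_r$ holds for some finite $r$. The *error bound modulus* is

$$\sigma=\liminf_{x\to x^*,\ x\notin\Omega}\frac{V(x)}{d(x)},$$

with $\sigma=\infty$ at interior points of $\Omega$.

Thus $\mathrm{EB}_1$ is EB, and it holds if and only if $\sigma>0$.

**Lemma 2.2.** *Let $x^*\in\Omega$ and $r\in\{1,2,\dots,\infty\}$.*

*(i) $\mathcal D_r(c)$ is a Baire space.*

*(ii) $\mathrm{EB}_r$ holds at $x^*$ either for all members of $\mathcal D_r(c)$ or for none.*

*(iii) If $\mathrm{EB}_r$ fails at $x^*$, there are infeasible points $z^k\to x^*$ with $V(z^k)/d(z^k)^j\to0$ for every integer $0\le j\le r$. Moreover, $K(x^*)\ne\mathbb R^n$.*

*Proof.* (i) Write $\mathbb R^n\setminus\Omega$ as a countable union of compact sets. For each of them, the maps $\varphi$ such that $V_{c+\varphi}$ is positive on that set form an open subset of $X_r$. So $\mathcal D_r(c)-c$ is a $G_\delta$ subset of a completely metrizable space, and is itself completely metrizable.

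(ii) Let $\varphi\in X_r$ and let $j\le r$ be finite. Expand $\varphi$ at a point of $\Omega$ nearest to $x$. Since $D^j\varphi$ is continuous and vanishes at $x^*$, Taylor's formula gives $\|\varphi(x)\|=o(d(x)^j)$ as $x\to x^*$. The claim follows from $|V_{c+\varphi}(x)-V_c(x)|\le\|\varphi(x)\|$.

(iii) For finite $r$, choose $z^k\in\mathbb B(x^*,1/k)$ with $d(z^k)^r>kV(z^k)$. For $r=\infty$, require $d(z^k)^k>kV(z^k)$ instead. As $0<d(z^k)\le1$, this sequence has the stated property.

Let $u$ be a cluster point of $(z^k-x^*)/\|z^k-x^*\|$. If $\lambda\in C^\circ$ and $\langle\lambda,c(x^*)\rangle=0$, then (2.1) gives

$$\langle\lambda,c(z^k)-c(x^*)\rangle\le\|\lambda\|V(z^k)=o(\|z^k-x^*\|).$$

Hence $\langle v,u\rangle\le0$ for all $v\in K(x^*)$. Since $\|u\|=1$, we have $u\notin K(x^*)$. □

## 3 The weakest stable strict constraint qualification

We first find points that every robust criterion must accept. We then show that $\mathcal P$ and $\mathcal G$ reach the resulting limits.

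### 3.1 What every criterion must accept

The idea is to reduce the constraint violation inside an infeasible ball until a feasible point first appears there. At that instant every objective has a local minimizer in the ball, and the criterion must accept it. Just before that instant the feasible set is still $\Omega$, but a robust criterion already stops inside the ball.

**Lemma 3.1.** *Let $z\notin\Omega$ and $B=\mathbb B(z,s)$ with $0<s<d(z)$. Let $\beta$ be a $C^1$ function with $\beta(z)=1$ that vanishes outside $\operatorname{int}B$, and set*

$$c_\tau(x)=c(x)-\tau\beta(x)R(z).$$

*There is $\tau^*\in(0,1]$ with the following properties.*

*(i) For $0\le\tau<\tau^*$, the feasible set of $c_\tau$ is $\Omega$.*

*(ii) Let $\mathcal A$ be a robust criterion, $\varepsilon>0$, and $\mathcal F$ a compact set of objectives. For all $\tau$ close enough to $\tau^*$,*

$$\mathcal A_\varepsilon(f,c_\tau)\cap\operatorname{int}B\ne\emptyset\quad\text{for every } f\in\mathcal F.$$

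*Proof.* The set $T=\{(\tau,x)\in[0,1]\times B:\ c_\tau(x)\in C\}$ is compact. It contains $(1,z)$ by (2.1). It has no point with $\tau=0$, because $B\cap\Omega=\emptyset$. Let $\tau^*>0$ be the least value of $\tau$ on $T$. Since $c_\tau=c$ outside $\operatorname{int}B$, item (i) follows.

The set $Z=\{x\in B:c_{\tau^*}(x)\in C\}$ is nonempty and compact. It lies in $\operatorname{int}B$, since $c_{\tau^*}=c$ on the boundary of $B$. Any objective $f$ attains a minimum on $Z$, and a point where it does so is a local minimizer of the problem $(f,c_{\tau^*})$. By (A1), the set $\mathcal A_\varepsilon(f,c_{\tau^*})$ meets $\operatorname{int}B$.

By (A2), the pairs $(f,\tau)$ for which $\mathcal A_\varepsilon(f,c_\tau)$ meets $\operatorname{int}B$ form an open set. This set contains the compact set $\mathcal F\times\{\tau^*\}$. It therefore contains $\mathcal F\times I$ for some open interval $I$ around $\tau^*$. □

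In the next theorem, $\mathcal F$ is a countable union of compact sets of objectives. The polynomials form such a family. So do the functions with globally Lipschitz gradient, by the Arzelà-Ascoli theorem.

**Theorem 3.2.** *Let $\mathcal A$ be a robust criterion, $c$ a system with $\Omega\ne\emptyset$, $r\in\{1,2,\dots,\infty\}$, and $\mathcal F$ a countable union of compact sets of objectives. There is a dense $G_\delta$ set $\mathcal U\subset\mathcal D_r(c)$ such that, for every $\tilde c\in\mathcal U$ and every $f\in\mathcal F$, the criterion $\mathcal A$ applied to $(f,\tilde c)$ accepts every feasible point at which $\mathrm{EB}_r$ fails.*

*Proof.* Let $\Sigma$ be the set of feasible points at which $\mathrm{EB}_r$ fails. By Lemma 2.2(ii), it is the same for all members of $\mathcal D_r(c)$. Write $\mathcal F=\bigcup_i\mathcal F_i$ with $\mathcal F_i$ compact, and fix a countable base of open subsets of $\mathbb R^n$. For positive integers $i,\ell$ and each basic set $W$ that meets $\Sigma$, define

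$$O(i,\ell,W)=\{\tilde c\in\mathcal D_r(c):\ \mathcal A_{1/\ell}(f,\tilde c)\cap W\ne\emptyset\ \text{ for all } f\in\mathcal F_i\}.$$

This set is open, by (A2) and the compactness of $\mathcal F_i$.

To prove that it is dense, take $\tilde c\in\mathcal D_r(c)$ and $x^*\in W\cap\Sigma$. Apply Lemma 2.2(iii) to $\tilde c$ to obtain $z^k\to x^*$, and set

$$s_k=d(z^k)/2,\qquad \beta_k(x)=\chi\big((x-z^k)/s_k\big).$$

For large $k$ we have $\mathbb B(z^k,s_k)\subset W$. The function $\beta_k$ is $C^\infty$, with compact support disjoint from $\Omega$. Lemma 3.1 therefore provides $\tau_k\in(0,1)$ such that

$$\tilde c-\tau_k\beta_kR_{\tilde c}(z^k)\in O(i,\ell,W).$$

For each finite $j\le r$, the $j$th derivative of the subtracted term is bounded by $M_jV_{\tilde c}(z^k)/d(z^k)^j$, where $M_j$ does not depend on $k$. These bounds tend to zero, so the perturbed systems converge to $\tilde c$ in $\mathcal D_r(c)$.

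Let $\mathcal U$ be the intersection of all the sets $O(i,\ell,W)$. It is a dense $G_\delta$ set by Lemma 2.2(i). If $\tilde c\in\mathcal U$, $f\in\mathcal F$, and $x^*\in\Sigma$, then every neighborhood of $x^*$ meets every $\mathcal A_{1/\ell}(f,\tilde c)$. Thus $x^*$ is accepted. □

*Remark 1.* Taking intersections, one set $\mathcal U$ serves any countable collection of robust criteria. In particular, one set serves all robust criteria that are defined by computer programs.

The second obstruction comes from (A1) alone.

**Lemma 3.3.** *For every $v\in N_\Omega(x^*)$ there is a $C^1$ objective $f$ with $\nabla f(x^*)=-v$ such that $x^*$ is a limit of local minimizers of $(f,c)$. Consequently, safety for any robust criterion implies NC.*

*Proof.* Take $y^k\to x^*$ in $\Omega$ and $v^k\in\widehat N_\Omega(y^k)$ with $v^k\to v$. If $y^k=x^*$ infinitely often, then $v$ belongs to the closed cone $\widehat N_\Omega(x^*)$ and Lemma 2.1 gives $f$. Otherwise we may assume that the points $y^k$ are distinct and different from $x^*$.

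Let $F_k$ be given by Lemma 2.1 for $(y^k,v^k)$, and put

$$E_k(x)=F_k(x)-F_k(y^k)+\langle v,x-y^k\rangle,\qquad \eta_k=\|v-v^k\|+1/k.$$

Choose pairwise disjoint balls $\mathbb B(y^k,s_k)$ with $s_k\le1$, not containing $x^*$, on which $\|\nabla E_k\|\le\eta_k$. Then $|E_k|\le\eta_ks_k$ on the $k$th ball. Define

$$f(x)=-\langle v,x\rangle+\sum_k\chi\big((x-y^k)/s_k\big)E_k(x).$$

The terms of the series have disjoint supports and $C^1$ norms $O(\eta_k)$. So the series and its gradient converge uniformly, $f$ is $C^1$, and $\nabla f(x^*)=-v$. Near $y^k$, the function $f$ differs from $F_k$ by a constant, so $y^k$ is a local minimizer.

The accepted points form a closed set that contains all local minimizers. Hence $x^*$ is accepted, and safety gives $v\in K(x^*)$. □

### 3.2 What can be guaranteed

The next two lemmas allow the system to vary along the sequence. This will be needed in Section 4.

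**Lemma 3.4.** *Let $0\le\delta<\sigma/\sqrt2$, and let $c^k=c+\varphi^k$, where each $\varphi^k\in X_1$ is $\delta$-Lipschitz. Suppose that $x^k\in\mathcal P_{\varepsilon_k}(f,c^k)$, $\varepsilon_k\to0$, and $x^k\to x^*$. Then there is $\lambda\in C^\circ$ with $\langle\lambda,c(x^*)\rangle=0$ and*

$$\|\nabla f(x^*)+\nabla c(x^*)\lambda\|\le\delta\|\lambda\|,\qquad \|\lambda\|\le\frac{\|\nabla f(x^*)\|}{\sqrt{\sigma^2-\delta^2}-\delta}. \tag{3.1}$$

*Proof.* Put $R^k=R_{c^k}(x^k)$ and $\lambda^k=\rho_kR^k$, with $\rho_k$ as in the definition of $\mathcal P$. Then

$$\nabla f(x^k)+\nabla c^k(x^k)\lambda^k\to0. \tag{3.2}$$

If $x^k\in\Omega$ infinitely often, then $\nabla f(x^*)=0$ and we take $\lambda=0$. So assume that $d_k:=d(x^k)>0$ for all $k$. Then $\sigma$ is finite, because $c$ is locally Lipschitz.

Let $e^k=\varphi^k(x^k)$ and $b^k=R^k-e^k$. We have $\|e^k\|\le\delta d_k$. By (2.1), the vector $c(x^k)-b^k=c^k(x^k)-R^k$ lies in $C$ and is orthogonal to $R^k$. Hence

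$$\|b^k\|\ge V_c(x^k)\ge(\sigma-o(1))d_k.$$

For large $k$ this exceeds $\|e^k\|$, so $R^k\ne0$. Put $u^k=R^k/\|R^k\|$. Orthogonality and the arithmetic-geometric mean inequality give

$$\langle u^k,c(x^k)\rangle=\langle u^k,b^k\rangle=\frac{\|R^k\|^2+\|b^k\|^2-\|e^k\|^2}{2\|R^k\|}\ge\sqrt{\|b^k\|^2-\|e^k\|^2}\ge\big(\sqrt{\sigma^2-\delta^2}-o(1)\big)d_k.$$

Let $y^k$ be a point of $\Omega$ nearest to $x^k$. Since $u^k\in C^\circ$, we have $\langle u^k,c(y^k)\rangle\le0$. Since $x^k$ and $y^k$ both tend to $x^*$,

$$c(x^k)-c(y^k)=\nabla c(x^k)^T(x^k-y^k)+o(d_k).$$

Combining these relations yields $\|\nabla c(x^k)u^k\|\ge\sqrt{\sigma^2-\delta^2}-o(1)$, and therefore

$$\|\nabla c^k(x^k)u^k\|\ge\sqrt{\sigma^2-\delta^2}-\delta-o(1).$$

As $\lambda^k=\|\lambda^k\|u^k$, relation (3.2) shows that a subsequence of $\lambda^k$ converges to some $\lambda\in C^\circ$ satisfying the second bound in (3.1). The first bound follows from (3.2) and $\|\nabla\varphi^k\|\le\delta$. Finally, $\langle\lambda^k,c^k(x^k)\rangle=\|\lambda^k\|\|R^k\|\to0$ and $c^k(x^k)\to c(x^*)$, so $\langle\lambda,c(x^*)\rangle=0$. □

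**Lemma 3.5.** *Let the systems $c^k$ have feasible set $\Omega$ and a common Lipschitz constant on a fixed neighborhood of $x^*\in\Omega$. Suppose that $x^k\in\mathcal G^\psi_{\varepsilon_k}(f,c^k)$ with parameters $s_k,\rho_k$, where $\varepsilon_k\to0$ and $x^k\to x^*$. If $d(x^k)/s_k\to0$, then $-\nabla f(x^*)\in N_\Omega(x^*)$.*

*Proof.* Let $L$ be a Lipschitz constant near $x^*$ for $f$ and all $c^k$. Let $y^k$ be a point of $\Omega$ nearest to $x^k$, and put $S_k=\Omega\cap\mathbb B(y^k,s_k/4)$.

Each $z\in S_k$ is within $\sqrt n\,s_k^2/\rho_k$ of a point $z'$ of the lattice in (2.3). For large $k$, every such $z'$ lies in $\mathbb B(x^k,s_k)$. Since $V_{c^k}(z)=0$ and $\rho_k\ge1$,

$$f(x^k)-\varepsilon_ks_k<f(z')+\rho_kV_{c^k}(z')\le f(z)+2L\sqrt n\,s_k^2.$$

Define $\gamma_k>0$ by $\gamma_k^2=\varepsilon_k+2L\sqrt n\,s_k+Ld(x^k)/s_k$. Then $\gamma_k\to0$ and

$$f(z)\ge f(y^k)-\gamma_k^2s_k\quad\text{for all } z\in S_k. \tag{3.3}$$

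Let $w^k$ minimize $f(z)+(\gamma_k/s_k)\|z-y^k\|^2$ over $S_k$. Comparing with $z=y^k$ and using (3.3), we get $\|w^k-y^k\|\le\sqrt{\gamma_k}\,s_k$. So $w^k$ is eventually interior to $\mathbb B(y^k,s_k/4)$, and

$$-\nabla f(w^k)-\frac{2\gamma_k}{s_k}(w^k-y^k)\in\widehat N_\Omega(w^k).$$

The second term has norm at most $2\gamma_k^{3/2}$, and $w^k\to x^*$. Passing to the limit proves the claim. □

### 3.3 The main theorem

**Definition 3.1.** For $r\in\{1,2,\dots,\infty\}$, condition $\mathrm{CQ}_r$ holds at $x^*$ if both $\mathrm{EB}_r$ and NC hold there.

**Theorem 3.6.** *Let $r\in\{1,2,\dots,\infty\}$.*

*(a) $\mathrm{CQ}_r$ is $r$-stable and is strict for the robust criterion $\mathcal G$.*

*(b) Every $r$-stable property that is strict for at least one robust criterion implies $\mathrm{CQ}_r$.*

*(c) $\mathrm{CQ}_1$ is equivalent to EB, and is strict for the penalty criterion $\mathcal P$.*

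*In particular, EB is the weakest stable constraint qualification that is strict for some robust criterion.*

*Proof.* (a) The cones in (2.2) are the same for all members of $\mathcal D_r(c)$. With Lemma 2.2(ii), this proves stability.

Suppose that $\mathrm{CQ}_r$ holds and that $\mathcal G$ accepts $x^*$ through points $x^k$ with radii $s_k\to0$. For some finite $j$ and all large $k$,

$$d(x^k)^j\le\kappa V(x^k)<\kappa e^{-1/s_k}.$$

So $d(x^k)/s_k\to0$. Lemma 3.5 with $c^k=c$ gives $-\nabla f(x^*)\in N_\Omega(x^*)=K(x^*)$.

(b) Let $Q$ be $r$-stable and strict for a robust criterion $\mathcal A$, and let $(c,x^*)$ satisfy $Q$. Lemma 3.3 gives NC.

Suppose that $\mathrm{EB}_r$ fails. By Lemma 2.2(iii) there is $v\notin K(x^*)$. For $f(x)=-\langle v,x\rangle$, the point $x^*$ is not a KKT point of any member of $\mathcal D_r(c)$. By Theorem 3.2, every neighborhood of $c$ in $\mathcal D_r(c)$ contains a system $\tilde c$ for which $\mathcal A$ accepts $x^*$ with this objective. By stability, we can choose $\tilde c$ so that $(\tilde c,x^*)$ satisfies $Q$. This contradicts strictness.

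(c) Lemma 3.4 with $\delta=0$ shows that EB is strict for $\mathcal P$. By Lemma 3.3, EB therefore implies NC. □

For generic descriptions we can say exactly what the penalty test certifies.

**Corollary 3.7.** *Let $\mathcal F$ be as in Theorem 3.2. For all $\tilde c$ in a dense $G_\delta$ subset of $\mathcal D_1(c)$ and all $f\in\mathcal F$, a feasible point is accepted by $\mathcal P$ if and only if it satisfies "KKT or not-EB".*

*Proof.* Acceptance implies "KKT or not-EB" by Theorem 3.6(c). The points where EB fails are accepted by Theorem 3.2. If $x^*$ is a KKT point, Lemma 2.1 gives an objective $F$ with $\nabla F(x^*)=\nabla f(x^*)$ that is minimized over $\Omega$ at $x^*$. By (A1), $x^*$ is accepted for $F$. The same sequence works for $f$, by continuity of the gradients. □

## 4 Algorithmic consequences: the distance to failure

The generic descriptions of Theorem 3.2 deceive a criterion at all tolerances at once, and they may be complicated. A solver runs with one tolerance, and then a single smooth bump is enough. We now determine how large that bump must be.

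Fix $c$ and $x^*\in\Omega$, with error bound modulus $\sigma$. For $\delta>0$, let $\mathcal E_\delta$ consist of the systems $c+\varphi\in\mathcal D_1(c)$ with $\varphi$ $\delta$-Lipschitz. We say that $\mathcal A$ *$\delta$-accepts* $x^*$ for $f$ if there are $c^k\in\mathcal E_\delta$, $\varepsilon_k\to0$, and $x^k\in\mathcal A_{\varepsilon_k}(f,c^k)$ with $x^k\to x^*$.

**Theorem 4.1.**

*(a) If $\delta>\sigma$, every robust criterion $\delta$-accepts $x^*$ for every $C^1$ objective. Each $c^k-c$ can be chosen $C^\infty$ and supported in one ball disjoint from $\Omega$, with radius tending to zero.*

*(b) If $\delta<\sigma$ and $\mathcal G$ $\delta$-accepts $x^*$ for $f$, then $x^*$ is a KKT point.*

*(c) If $\delta<\sigma/\sqrt2$ and $\mathcal P$ $\delta$-accepts $x^*$ for $f$, then*

$$\operatorname{dist}\big(-\nabla f(x^*),K(x^*)\big)\le\frac{\delta\,\|\nabla f(x^*)\|}{\sqrt{\sigma^2-\delta^2}-\delta}.$$

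*Proof.* (a) Choose $\theta\in(0,1)$ with $\sigma<\theta^2\delta$, and infeasible points $z^k\to x^*$ with $V(z^k)<\theta^2\delta\,d(z^k)$. Since $1/\theta>1$, there is a $(1/\theta)$-Lipschitz $C^\infty$ function $\chi_0$ with $\chi_0(0)=1$ and support in the open unit ball.

Apply Lemma 3.1 with $z=z^k$, $s=\theta d(z^k)$, $\beta(x)=\chi_0((x-z^k)/s)$, $\varepsilon=1/k$, and $\mathcal F=\{f\}$. We obtain a system $c^k$ with feasible set $\Omega$ and a point $x^k\in\mathcal A_{1/k}(f,c^k)$ within $d(z^k)$ of $z^k$. Thus $x^k\to x^*$. The Lipschitz constant of $c^k-c$ is at most $V(z^k)/(\theta^2d(z^k))<\delta$.

(b) Choose $\eta>0$ with $\delta+\eta<\sigma$. On a neighborhood of $x^*$ that does not depend on $k$,

$$V_{c^k}(x)\ge V_c(x)-\delta d(x)\ge\eta d(x).$$

Hence $d(x^k)\le e^{-1/s_k}/\eta$ for large $k$. Lemma 3.5 gives $-\nabla f(x^*)\in N_\Omega(x^*)$. Since $\sigma>0$, this cone equals $K(x^*)$ by Theorem 3.6(c).

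(c) This follows from (3.1). □

So, unless $K(x^*)=\mathbb R^n$, the number $\sigma$ is the exact threshold beyond which no robust criterion can guarantee KKT. Well below the threshold, the ordinary penalty test has a relative KKT error of order at most $\delta/\sigma$. Letting the perturbations vanish gives a characterization of EB that makes no reference to stable properties.

**Corollary 4.2.** *The following statements are equivalent.*

*(i) EB holds at $x^*$.*

*(ii) There is a robust criterion $\mathcal A$ such that, for every $C^1$ objective $f$, the point $x^*$ is a KKT point whenever $x^k\in\mathcal A_{\varepsilon_k}(f,c^k)$, $\varepsilon_k\to0$, $x^k\to x^*$, and $c^k\to c$ in $\mathcal D_1(c)$.*

*(iii) Statement (ii) holds with $\mathcal A=\mathcal P$.*

*Proof.* Assume (i), and take sequences as in (ii) for $\mathcal P$. For each small $\delta>0$, Lemma 3.4 applies to their tails and gives a vector $\lambda_\delta$ satisfying (3.1). These vectors remain bounded as $\delta\to0$, and any cluster point is a Lagrange multiplier. So (iii) holds, and (iii) implies (ii).

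If (i) fails, then $\sigma=0$ and there is $v\notin K(x^*)$. Apply Theorem 4.1(a) to $f(x)=-\langle v,x\rangle$ with $\delta=1/k$. For each $k$, select one system whose perturbation is supported in a ball of radius at most $1$, and which has a point of $\mathcal A_{1/k}$ within $1/k$ of $x^*$. These systems converge to $c$ in $\mathcal D_1(c)$, so (ii) fails. □

*Remark 2.* Theorem 4.1(a) does not depend on irregular data. If $c$ is $C^\infty$, so are the systems $c^k$. If $c$ is semialgebraic, a semialgebraic $C^1$ choice of $\chi_0$ makes them semialgebraic. Furthermore, for a fixed objective, Lemma 3.1 uses (A2) only along the segment $c_\tau$. For $C^\infty$ data, part (a) therefore also applies to tests that satisfy (A1) and read finitely many derivatives of any order in finite precision.

## 5 Relations with other constraint qualifications

### 5.1 Abadie's and Guignard's constraint qualifications

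Condition NC implies Abadie's constraint qualification [5, proof of Theorem 4.4], and hence Guignard's. The next example separates all the conditions $\mathrm{CQ}_r$ and NC, although its feasible set is a half-plane.

**Example 5.1 (The conditions $\mathrm{CQ}_r$ are distinct).** In $\mathbb R^2$, take $x^*=(0,0)$ and

$$g_1(x)=x_1-x_2^2,\qquad g_2(x)=x_1\,\omega(\|x\|^2).$$

Here either $\omega(t)=t^j$ for an integer $j\ge1$, or $\omega(t)=e^{-1/t}$ with $\omega(0)=0$. In both cases $\Omega=\{x:x_1\le0\}$.

At a boundary point $(0,t)$ with $t\ne0$, only $g_2$ is active and its gradient is nonzero. So LICQ holds at all feasible points other than $x^*$. At $x^*$ we have $K(x^*)=\mathbb R_+\times\{0\}=N_\Omega(x^*)$, so NC holds.

Along the curve $x=(t^2,t)$,

$$d(x)=t^2,\qquad V(x)=t^2\omega(t^2+t^4).$$

Hence $\mathrm{EB}_j$ fails for $\omega(t)=t^j$, and $\mathrm{EB}_\infty$ fails for $\omega(t)=e^{-1/t}$.

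For $\omega(t)=t^j$, however, $\mathrm{EB}_{j+1}$ holds. Indeed, let $0<x_1\le1$. If $x_2^2\le x_1/2$, then $V(x)\ge x_1/2$. Otherwise $V(x)\ge x_1(x_1/2)^j$.

**Corollary 5.1.** *For every robust criterion there is a description of a half-plane by two $C^\infty$ inequalities such that NC holds at every feasible point, LICQ holds at every feasible point except the origin, and the origin is accepted for every polynomial objective. Consequently, none of NC, Abadie's condition, and Guignard's condition is strict for any robust criterion.*

*Proof.* Apply Theorem 3.2 with $r=\infty$ to Example 5.1 with $\omega(t)=e^{-1/t}$. At each feasible point, NC and LICQ are unchanged within $\mathcal D_\infty(c)$. The origin is not a KKT point for $f(x)=x_2$. □

By Remark 1, a single such description deceives all robust criteria defined by computer programs.

### 5.2 The Cone-Continuity Property

EB does not imply CCP. For the constraints $x_1x_2=0$ and $-x_1\le0$, CCP fails at $(0,1)$ [5, Example 4.2], whereas $V(x)\ge|x_1|/2=d(x)/2$ near that point. The spurious AKKT point in that example is thus removed by the penalty test. The converse implication also fails.

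**Example 5.2 (CCP is not $r$-stable for any $r$).** Take $x^*=(0,0)$ and

$$g_1(x)=x_1-x_2^2,\qquad g_2(x)=\omega(x_1^+),$$

with $\omega(t)=e^{-1/t}$ and $\omega(0)=0$. Again $\Omega=\{x:x_1\le0\}$. The cone generated by $\nabla g_1(x)$ and $\nabla g_2(x)$ lies in $\{v:v_1\ge0,\ |v_2|\le2|x_2|v_1\}$. Its outer limit at $x^*$ is therefore contained in $\mathbb R_+\times\{0\}=K(x^*)$, and CCP holds.

At $x=(t^2,t)$ we have $d(x)=t^2$ and $V(x)=e^{-1/t^2}$, so $\mathrm{EB}_\infty$ fails. Since CCP is strict for the robust AKKT criterion, Theorem 3.6(b) shows that CCP is not $r$-stable for any $r$.

More generally, suppose that EB fails at $x^*$. By Theorem 3.2 and Lemma 2.2(iii), the descriptions that satisfy CCP at $x^*$ form a meager subset of $\mathcal D_1(c)$. The same holds for every other SCQ of a robust criterion.

### 5.3 Strict constraint qualifications without stability

**Theorem 5.2.**

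*(a) A pair $(c,x^*)$ is safe for some robust criterion if and only if NC holds.*

*(b) For every robust criterion there is another one with a strictly larger set of safe pairs. Hence, among all properties that are strict for some robust criterion, there is no weakest one.*

*Proof.* (a) Necessity is Lemma 3.3. Conversely, assume NC and define

$$\psi(s)=\min\big\{1,\ \inf\{V(x):\ \|x-x^*\|\le1,\ d(x)\ge s^2\}\big\}.$$

This function is positive by compactness. If $\mathcal G^\psi$ accepts $x^*$ through points $x^k$ with radii $s_k$, then $V(x^k)<\psi(s_k)$ forces $d(x^k)<s_k^2$ for large $k$. Lemma 3.5 and NC give the KKT conditions.

(b) Let $\mathcal A$ be a robust criterion. Corollary 5.1 gives a pair that satisfies NC and is not safe for $\mathcal A$. By the proof of (a), this pair is safe for some $\mathcal G^\psi$. Define

$$\mathcal A'_\varepsilon(f,c)=\{x\in\mathcal A_\varepsilon(f,c):\ \operatorname{dist}(x,\mathcal G^\psi_\varepsilon(f,c))<\varepsilon\}.$$

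Every local minimizer belongs to $\mathcal G^\psi_\varepsilon(f,c)$ and to the closure of $\mathcal A_\varepsilon(f,c)$, so $\mathcal A'$ satisfies (A1).

To check (A2), let $x\in\mathcal A'_\varepsilon(f,c)\cap W$ and take $z\in\mathcal G^\psi_\varepsilon(f,c)$ with $\|x-z\|<\varepsilon$. Choose open neighborhoods $W_1\subset W$ of $x$ and $W_2$ of $z$ such that all distances between their points are below $\varepsilon$. Then apply (A2) to $\mathcal A$ with $W_1$ and to $\mathcal G^\psi$ with $W_2$.

A point accepted by $\mathcal A'$ is accepted by both $\mathcal A$ and $\mathcal G^\psi$. So every pair that is safe for either of them is safe for $\mathcal A'$. □

*Remark 3.* For analytic $h$ and $g$, the Łojasiewicz inequality [8] gives $\mathrm{EB}_\infty$ at every feasible point. Within that class, $\mathcal G$ is safe exactly when NC holds, and no robust criterion does better. By Corollary 4.2, this guarantee survives vanishing $C^1$ perturbations only if EB holds.

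*Remark 4.* Assumption (A2) cannot be dropped from Theorem 3.6(b). Replace $V(x)<\psi(s)$ by $V(x)=0$ in Example 2.3. The resulting criterion satisfies (A1), and the stable condition NC is strict for it by Lemma 3.5. This criterion, however, requires an exact feasibility test.

## 6 Concluding remarks

The conditions discussed above form the chain

$$\mathrm{MFCQ}\Rightarrow\mathrm{EB}=\mathrm{CQ}_1\Rightarrow\mathrm{CQ}_2\Rightarrow\cdots\Rightarrow\mathrm{CQ}_\infty\Rightarrow\mathrm{NC}\Rightarrow\text{Abadie}\Rightarrow\text{Guignard}.$$

Each condition up to $\mathrm{CQ}_\infty$ is strict for some robust criterion, and none of the last three is. For each order $r$, the condition $\mathrm{CQ}_r$ is the weakest $r$-stable one with this property.

For $C^1$ problems, the search for weaker stable SCQs therefore ends at the error bound, which the quadratic penalty test already reaches. New robust criteria can still cover more individual systems. But where EB fails, the systems they cover are meager among the descriptions with the same feasible set and the same values and gradients on it.

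Our notion of genericity is topological, and we make no claim about the probability of failure under random data. Our results also concern criteria that accept every local minimizer, so they do not restrict tests for global optimality. A natural next step is the corresponding classification for second-order stationarity.
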